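# A SINGLE INDUCTION FOR A PACKING-COVERING PAIR OF PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of packing weighted intervals in a grid with capacities, together with the dual covering problem. Kovaleva and Spieksma proved that the two optima are within a factor of 2 when the row and column capacities are unit, and also when the weights are unit. They used two algorithms with different analyses. We obtain both results, with the same running times, from one short and elementary induction. A separate argument, which uses total unimodularity and for which we do not claim polynomial time, extends the inequality to arbitrary nonnegative integral weights and capacities.

**Keywords:** Primal-dual, local ratio, approximation algorithms, packing-covering, intervals.

**Mathematics Subject Classification.** 90C27, 68W25.

## 1. Introduction

Take a grid with $t$ columns and $m$ rows, and intervals $I_1,\dots,I_n$ in it. Interval $I_i$ lies on row $\mathrm{row}(i)$, is stabbed by the columns $l_i,\dots,r_i$, and has a weight $w_i$. Column $j$, row $k$ and interval $I_i$ have capacities $v_j$, $u_k$ and $p_i$. All data are nonnegative integers. We number the intervals so that $r_1\le\dots\le r_n$, and we assume that no row is empty.

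The **PACKING** problem GEOSP is to maximize $\sum_i w_ix_i$ over nonnegative integral $\mathbf x$ subject to

$$\sum_{i:\,\mathrm{row}(i)=k}x_i\le u_k,\qquad \sum_{i:\,j\in[l_i,r_i]}x_i\le v_j,\qquad x_i\le p_i\qquad\text{for all }k,j,i. \tag{1}$$

The **COVERING** problem GEOSC is to minimize the cost $\mathbf{vy}+\mathbf{uz}+\mathbf{ps}$ over nonnegative integral $\mathbf y,\mathbf z,\mathbf s$ subject to

$$z_{\mathrm{row}(i)}+\sum_{j\in[l_i,r_i]}y_j+s_i\ge w_i\qquad\text{for all }i. \tag{2}$$

We call the feasible solutions *packings* and *covers*, and write $OPT_{\rm pack}$ and $OPT_{\rm cover}$ for the optima. Weak duality gives $OPT_{\rm pack}\le OPT_{\rm cover}$.

**Applications.** If rows are jobs and columns are time slots, GEOSP asks for a most profitable schedule when each job comes with a list of admissible intervals. Further applications of both problems are discussed in [8].

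**Previous and related results.** Spieksma [11] proved $OPT_{\rm cover}\le 2\,OPT_{\rm pack}$ when all data are unit. The main results of Kovaleva and Spieksma [8, Ths. 2.2 and 2.5] give this inequality in two cases.

For unit capacities ($\mathbf u=\mathbf 1$, $\mathbf v=\mathbf 1$) they use an $O(n\log n)$ algorithm based on Berman and DasGupta [4] and Bar-Noy *et al.* [1]. The shortest argument we know for this case is the local ratio argument of [1], which lowers weights.

For unit weights ($\mathbf w=\mathbf 1$) they use a different, $O(tn)$ algorithm. Its analysis rests on complementary slackness and on a study of two deletion passes. For arbitrary data they give a $(2+\epsilon)$-approximation algorithm for GEOSC; see [9] for later work on that problem.

Lowering the costs of the sets through one element is the local ratio step for covering problems, due to Bar-Yehuda and Even [2]. Its relation to the primal-dual method is explained in [3].

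**Our results.** Consider the following condition, which holds in both cases above:

> **(U)** Every interval of weight at least 2 meets only rows and columns of capacity at most 1.

- One induction proves $OPT_{\rm cover}\le 2\,OPT_{\rm pack}$ under (U). In the two cases of [8] it yields the same running times as there (Sect. 2).
- The inequality also holds without (U), by a separate argument that we do not claim to be polynomial (Sect. 4).
- For completeness, a known rounding technique gives a short proof of the ratio 2 for GEOSC with arbitrary data (Sect. 5).

Section 2 is the simplified proof, and it depends on nothing else. Its point is that the two local ratio reductions can be made in the same step: a constraint of capacity 1 lowers weights, and any other constraint lowers its own capacity. On unit capacities this is the argument of [1] with the cover recorded. The gain is that the same few lines settle unit weights too, so the second algorithm of [8] and its analysis are no longer needed.

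## 2. A primal-dual approximation algorithm

Regard each column, each row and each single interval as a *line*, namely the set of intervals that occur in its constraint in (1). Write $c_L$ for the capacity of line $L$. A packing puts at most $c_L$ intervals on each line $L$, counted with multiplicity. A cover is a multiset $C$ of lines such that each $I_i$ lies on at least $w_i$ of them. Its cost $c(C)$ is their total capacity.

We make two preliminary simplifications.

(a) If $p_i\ge u_{\mathrm{row}(i)}$, omit the line $\{I_i\}$, whose constraint is redundant.

(b) Delete each line of capacity 0 together with its intervals. These intervals cannot be packed, and copies of the line cover them at no cost.

Now all capacities are positive, and (U) gives:

$$\text{every interval on a line of capacity at least 2 has weight at most 1.} \tag{3}$$

Let $I$ be an interval with the smallest right end. Arrange the lines through $I$ in two *chains*. The first lists its columns from left to right. The second lists $\{I\}$, if present, and then its row. **In each chain, every line is contained in the next.** For the columns this holds because no interval ends before $I$ does.

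**Algorithm $ALG$.**

1. Delete the intervals of weight 0. If none remain, return the empty packing and the empty cover. Otherwise let $I$ be the first remaining interval. Call a line through $I$ *thin* if its capacity is 1, and *thick* otherwise.
2. Lower by 1 the weight of every interval that lies on some thin line, and lower by 1 the capacity of every thick line. For the resulting data $\mathbf w',c'$, recursively find a packing $\mathbf x'$ and a cover $C'$.
3. If $\mathbf x'$ uses no interval on a thin line, add one copy of $I$ to it. Call the resulting packing $\mathbf x$ in either case.
4. Remove from $C'$ all copies of thick lines. Then, from each chain, add one copy of the last line that is thin or has just been removed, if there is one. Call the result $C$, and return $\mathbf x$ and $C$.

**Remark 2.1.** $ALG$ can be implemented in $O(n\log n)$ time for unit capacities and in $O(tn)$ time for unit weights (Sects. 2.1 and 2.2).

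**Theorem 2.2** (Min-max result). *For every instance satisfying* (U), *$ALG$ returns a packing $\mathbf x$ and a cover $C$ with $c(C)\le 2\,\mathbf{wx}$. In particular, for unit capacities and for unit weights,*

$$OPT_{\rm cover}\le 2\cdot OPT_{\rm pack}.$$

*Proof.* We use induction on the sum of all weights and capacities. The case without intervals is trivial. Step 2 decreases this sum, keeps the capacities positive and preserves (3). Hence $c'(C')\le 2\,\mathbf w'\mathbf x'$.

*The packing gains at least 1.* If $\mathbf x'$ uses an interval on a thin line, restoring the weight of that interval gains at least 1. Otherwise the thin lines are empty and each thick line gets back one unit of capacity. So $I$ can be added, and its weight is at least 1.

*The cost grows by at most 2.* The lines that are kept have unchanged capacity. At most two lines are added. Each of them either is thin and costs 1, or replaces a removed copy of itself that cost 1 less.

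*$C$ is a cover.* By the chain property, every thin or removed line is contained in an added line. An interval on a removed line has weight 1 by (3), so an added line covers it. Any other interval keeps all its lines from $C'$, and if its weight was lowered, it also lies on an added line.

Therefore $c(C)\le c'(C')+2\le 2(\mathbf w'\mathbf x'+1)\le 2\,\mathbf{wx}$. □

Weak duality and Remark 2.1 now give the following.

**Corollary 2.3.** *For unit capacities, and for unit weights, $ALG$ is a $1/2$-approximation algorithm for GEOSP and a $2$-approximation algorithm for GEOSC.*

It remains to justify the running times. In both cases it suffices to carry out identical calls together.

### 2.1. Unit capacities: The case u = 1, v = 1

All lines through $I$ are thin. The number of calls with $I=I_i$ is the weight that $I_i$ has left when its turn comes:

$$\delta_i=\max\Big\{0,\ w_i-\sum_{h<i:\ r_h\ge l_i}\delta_h-\sum_{h<i:\ r_h<l_i,\ \mathrm{row}(h)=\mathrm{row}(i)}\delta_h\Big\}.$$

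Binary search in the prefix sums of $\delta$, kept globally and for each row, finds $\delta_i$ in $O(\log n)$ time.

On return, these calls add $\delta_i$ copies of column $r_i$ and of $\mathrm{row}(i)$ to the cover. If $\delta_i>0$, they add $I_i$ to the packing provided that its row is unused and $r_i$ is smaller than every left end chosen so far. This takes constant time, so the total is $O(n\log n)$.

### 2.2. Unit weights: The case w = 1

Suppose that all lines through $I$ are thick, with least capacity $\delta+1$. Then $\delta$ consecutive calls can be merged. They lower these capacities by $\delta$, add $\delta$ copies of $I$, and perform Step 4 once, since repeating it changes nothing. A call with a thin line lowers the weight of $I$ to 0. Thus each interval gives rise to at most two merged calls.

Instead of lowering weights, mark the thin lines, and skip any later interval that lies on a marked line. Store with each line its load and its multiplicity in the cover. A merged call then touches only the at most $t+2$ lines through $I$, so the total time is $O(tn)$.

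## 3. Tightness

As shown in [8], the factor 2 cannot be improved even when all data are unit.

**Example.** Put $[1,1]$ and $[2,2]$ on one row and $[1,2]$ on another. Any two of these intervals share a line, but no line contains all three. Hence $OPT_{\rm pack}=1$ and $OPT_{\rm cover}=2$.

## 4. Arbitrary weights and capacities

In this section we remove condition (U). We have not found the resulting inequality in the literature. The accounts and the backward repair used below follow the scheme of Huang and Sellier [7, Sects. 2 and 4] for $b$-matchings under a matroid constraint. The column constraints do not form a matroid, and Lemma 4.1 takes the place of matroid exchange. That lemma is in the spirit of the results of Gale and Politof [5] on substitutes in network flows.

Apply simplification (b), but not (a), and replace each $I_i$ by $p_i$ copies of capacity 1. This does not change $OPT_{\rm pack}$. A cover of the new instance yields one of the old instance at no greater cost: take for $s_i$ the least $s$-value among the copies. So we may assume $\mathbf p=\mathbf 1$ and $u_k\ge1$ for all $k$. This copying is only pseudo-polynomial.

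Say that $X\subseteq\{1,\dots,n\}$ *fits* if it respects the column capacities. Given integers $\omega_1,\dots,\omega_n$, put

$$F_i=\max\{\omega(X):X\subseteq\{1,\dots,i\}\text{ fits}\},\qquad F_0=0,\qquad d_i=F_i-F_{i-1}\ge 0.$$

Interval matrices are totally unimodular, so linear programming duality holds for them with integral solutions [10, Chap. 19]. This gives the classical formula for the problem without rows:

$$F_n=\min\Big\{\mathbf{vy}+\sum_i s_i:\ \mathbf y,\mathbf s\ge\mathbf 0\text{ integral},\ \sum_{j\in[l_i,r_i]}y_j+s_i\ge\omega_i\text{ for all }i\Big\}. \tag{4}$$

**Lemma 4.1.** *If $X$ fits and $i\in X$, then some fitting set $X'$ avoids $i$, agrees with $X$ on all indices greater than $i$, and satisfies $\omega(X')\ge\omega(X)-d_i$.*

*Proof.* Let $Y\subseteq\{1,\dots,i-1\}$ attain $F_{i-1}$. Pad each of $X$ and $Y$ with its own dummy one-column intervals of weight 0, until column $j$ stabs exactly $v_j$ members of each.

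On the vertices $0,\dots,t$, draw an arc $r\to l-1$ for each interval $[l,r]$ of $X\setminus Y$, and an arc $l-1\to r$ for each interval $[l,r]$ of $Y\setminus X$. Each gap between consecutive vertices is crossed equally often in both directions. So in-degrees equal out-degrees, and the arc of $I_i$ lies on a simple directed cycle $Z$.

Every rightward arc has length 1 or ends at a vertex at most $r_i$. Hence $Z$, having left $r_i$ along the arc of $I_i$, stays to the left of $r_i$ until it closes. It therefore contains no arc of an interval $I_h$ with $h>i$, because such an arc starts at $r_h\ge r_i$.

Exchange the intervals of $Z$ between $X$ and $Y$. This changes no column load. After dropping the dummies we have fitting sets $X'$ and $Y'$, where $X'$ avoids $i$ and agrees with $X$ beyond $i$, and $Y'\subseteq\{1,\dots,i\}$. Finally,

$$\omega(X')=\omega(X)+\omega(Y)-\omega(Y')\ge\omega(X)+F_{i-1}-F_i. \qquad\square$$

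**Theorem 4.2** (Min-max result for arbitrary data). *For all nonnegative integral weights and capacities, $OPT_{\rm cover}\le 2\cdot OPT_{\rm pack}$.*

*Proof.* Give row $k$ a set of $u_k$ *accounts*, each with balance 0. For $i=1,\dots,n$, assign $I_i$ to an account of its row with the smallest balance. Call that balance $a_i$, and set $\omega_i=w_i-a_i$. This determines $d_i$, which we deposit in the same account. The deposits total $F_n$.

*There is a cover of cost at most $2F_n$.* Let $z_k$ be the smallest final balance in row $k$. Then $\mathbf{uz}\le F_n$. Also $z_{\mathrm{row}(i)}\ge a_i$, since balances never decrease. So $\mathbf z$, together with an optimal solution of (4), satisfies (2) at cost at most $2F_n$.

*There is a packing of weight at least $F_n$.* Start with a fitting set $X$ with $\omega(X)=F_n$. For $i=n,\dots,1$, if $X$ contains both $i$ and a later member of the same account, remove $i$ by Lemma 4.1. After step $i$, membership of the indices $i,\dots,n$ no longer changes.

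The final $X$ thus has at most one member in each account, so it is a packing. Each index $i$ that triggered a removal precedes some member $h$ of the final $X$ in its account, and $a_h$ is the sum of all deposits in that account before $h$. The total loss in $\omega$ is therefore at most $\sum_{h\in X}a_h$. Hence

$$w(X)=\omega(X)+\sum_{h\in X}a_h\ge F_n. \qquad\square$$

## 5. An LP-based 2-approximation algorithm for GEOSC

For the covering problem alone, the factor 2 is attained in polynomial time. The method is not new. It combines the separation of rows from columns used by Gaur, Ibaraki and Krishnamurti [6] with a continuous form of the coloring in [8, Sect. 4]; see also [9].

**Theorem 5.1.** *For arbitrary nonnegative integral data, a cover of cost at most twice the optimum of the LP-relaxation can be found in polynomial time.*

*Proof.* Let $(\hat{\mathbf y},\hat{\mathbf z},\hat{\mathbf s})$ be optimal for the relaxation, and put $Y_j=\hat y_1+\dots+\hat y_j$, with $Y_0=0$. For $\theta\in[0,1)$, let $\rho(a)=\lfloor 2a+\theta\rfloor$ and define the nonnegative integers

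$$y_j=\rho(Y_j)-\rho(Y_{j-1}),\qquad z_k=\rho(\hat z_k),\qquad s_i=\rho(\hat z_{\mathrm{row}(i)}+\hat s_i)-\rho(\hat z_{\mathrm{row}(i)}).$$

For each $i$, either $Y_{r_i}-Y_{l_i-1}\ge w_i/2$ or $\hat z_{\mathrm{row}(i)}+\hat s_i\ge w_i/2$. In the first case $\sum_{j\in[l_i,r_i]}y_j\ge w_i$, and in the second $z_{\mathrm{row}(i)}+s_i\ge w_i$. So every $\theta$ gives a cover.

The average of $\rho(a)$ over $\theta$ is $2a$, so the average cost is twice the LP optimum. The cover changes at no more than $t+m+n$ values of $\theta$. We compute all the resulting covers and return the cheapest. □
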